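# Annealing in Complex $\beta$ Can Reach the Global Optimum of the Information Distortion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gedeon, Parker and Dimitrov asked whether annealing from the uniform quantizer can always attain the global optimum of the Information Distortion problem. Along real stationary points it cannot. We prove that it can when the annealing parameter $\beta$ and the intermediate quantizers are allowed to be complex. For every strictly positive finite joint distribution, every number of classes and every $\beta^*>0$, a continuous path of complex stationary points leads from the uniform quantizer at $\beta=0$ to a global maximizer at $\beta^*$. The path has no jumps and no bifurcations before its endpoint, and its schedule can be taken arbitrarily close to the real linear one. For $\beta^*$ outside a discrete set, every local maximizer is reached in this way and is nondegenerate. The result extends to the Information Bottleneck after a linear bias, determined by the optimal class masses, is added to the cost. The schedule and the initial branches of the logarithms depend on the target, so this is an existence theorem and not an efficient algorithm.

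**Keywords:** information distortion; deterministic annealing; analytic continuation; global optimum; maximum principle

---

## 1. Introduction

This paper studies how the global optimum of an information-based clustering problem is connected to the point at which annealing starts. Let $p(x,y)$ be a joint distribution on finite sets, and let $q(t|y)$ be a quantizer of $Y$ into $N$ classes. The Information Distortion problem [1,2] is

$$\max_{q\in\Delta}F_H(q):=H(T|Y)+\beta I(X;T), \tag{1}$$

and the Information Bottleneck problem [3] is

$$\max_{q\in\Delta}F_I(q):=-I(Y;T)+\beta I(X;T). \tag{2}$$

Here $\Delta$ is the set of quantizers. Annealing [4] begins with the uniform quantizer $q_{1/N}$ at $\beta=0$ and follows solutions as $\beta$ grows.

Gedeon, Parker and Dimitrov [1] located the bifurcations of $q_{1/N}$ and related the first of them to a normalized cut. They named as the main unresolved problem whether annealing from $q_{1/N}$ can always attain the global optimum. They doubted that it can, because optimal quantization is NP-complete [5]. NP-hardness of the Information Bottleneck has since been proved as well [6]. Equivariant bifurcation theory [7] and root-tracking methods [8,9] describe and follow real branches, but do not guarantee that the optimum lies on one that can be reached.

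We show that the answer is negative over the real numbers and positive over the complex numbers. The stationarity equations contain logarithms multiplied by $\beta$. At $\beta=0$ the choice of their branches has no effect on the quantizer, so infinitely many complex solution branches leave $q_{1/N}$ there. Our main result, Theorem 6.2, is the following.

> *Let $p(x,y)>0$ for all $x,y$, and let $N\ge2$, $\beta^*>0$ and $\varepsilon>0$. There is a complex schedule $\beta(s)$, $0\le s\le1$, with $|\beta(s)-s\beta^*|<\varepsilon$, along which one of the branches leaving $q_{1/N}$ at $\beta=0$ continues analytically to a global maximizer of (1) at $\beta^*$.*

No genericity, rank or separation assumption is made. There is no conflict with NP-hardness, since the theorem does not say how to find the branch and the schedule.

Complex continuation has earlier uses. It is the basis of homotopy methods for polynomial systems [10]. It connects the eigenvalues of the quartic oscillator [11,12], and it links ground and excited states in a Hartree–Fock model [13]. Julia [14] proved a general continuation theorem for one entire equation in two variables. These results do not cover (1), which is a transcendental system in many variables. A solution followed backwards may escape to infinity, either at a positive $\beta$ or as $\beta\to0$, and our task is to show that some route avoids both.

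### 1.1. Outline of the Mathematical Contributions

Section 2 writes the stationarity equations in logarithmic coordinates, where they become linear. Section 3 gives a source whose optimum no real path reaches. Section 4 describes the complex branches at $\beta=0$.

Section 5 contains the main argument. We construct a Laurent polynomial that is small in the directions in which solutions could escape. The dimension count behind it is an elementary relative of Siu's bigness criterion [15] and of Siegel's lemma. The polynomial then serves as a barrier in an argument of Phragmén–Lindelöf type.

Section 6 proves the main theorem. It also derives a purely real consequence: the local maxima of (1) are nondegenerate and finite in number for all $\beta$ outside a discrete set.

## 2. Mathematical Formulation of the Problem

Throughout, $p(x,y)>0$, $Y$ has $K$ elements, $N\ge2$, and logarithms are natural. We write $q_{ty}=q(t|y)$. The norm $\|\cdot\|$ is the maximum norm. To treat (1) and (2) together, we fix $g\in\mathbf R^N$ and study

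$$F(q,\beta):=H(T|Y)+\beta\Big(I(X;T)+\sum_t g_t\,p(t)\Big). \tag{3}$$

Problem (1) is the case $g=0$. A nonzero $g$ is needed only for Corollary 6.5.

### 2.1. Real Stationary Points

Let $z(q)\in\mathbf R^n$, with $n=N(K+|X|+1)$, list the linear forms

$$q_{ty},\qquad z_{tx}=\sum_yp(x,y)q_{ty},\qquad z_t=\sum_yp(y)q_{ty}.$$

We index the entries of a vector $\ell\in\mathbf C^n$ in the same way, as $\ell_{ty},\ell_{tx},\ell_t$. Put $d=K(N-1)$. Define real $d\times n$ matrices $A,B$ and a vector $\omega\in\mathbf R^d$ by

$$(A\ell)_{ty}=\ell_{ty}-\ell_{Ny},\qquad (B\ell)_{ty}=\sum_xp(x|y)\big[(\ell_{tx}-\ell_t)-(\ell_{Nx}-\ell_N)\big],\qquad \omega_{ty}=g_t-g_N$$

for $t<N$. Set $M_\beta:=A-\beta B$.

We use the $q_{ty}$ with $t<N$ as coordinates on $\Delta$. Differentiating (3) at an interior point gives

$$\frac{\partial F}{\partial q_{ty}}=-p(y)\,(M_\beta\ell-\beta\omega)_{ty},\qquad \ell=\log z(q). \tag{4}$$

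The stationarity equations are therefore

$$M_\beta\,\ell=\beta\omega. \tag{5}$$

Let $J(q,\beta)$ be the Jacobian determinant of the map $q\mapsto M_\beta\log z(q)$. It is a polynomial in $\beta$ and the reciprocals of the entries of $z(q)$. By (4), it vanishes at a real interior point exactly when the Hessian of $F$ on $\Delta$ is singular. A local maximum is *nondegenerate* if $J\ne0$ there.

**Lemma 2.1** *(a) Every local maximum of $F(\cdot,\beta)$ is interior. The interior stationary points with $\beta$ in a bounded interval lie in a compact subset of the interior of $\Delta$.*

*(b) If $q^*$ is a local maximum at $\beta^*>0$, then $J(q^*,\beta)\neq0$ for all $0\le\beta<\beta^*$.*

**Proof.** (a) Each $p(x|t)=z_{tx}/z_t$ is an average of the positive numbers $p(x|y)$. Hence $B\log z(q)$ is bounded on the interior, and the coefficient of $\beta$ in (3) is Lipschitz on $\Delta$. The entropy increases with infinite slope when a boundary point is moved towards $q_{1/N}$, so no boundary point is a local maximum. For bounded $\beta$, equation (5) bounds $A\ell$, and so bounds all the ratios $q_{ty}/q_{t'y}$.

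(b) The Hessian at $q^*$ is an affine function of $\beta$. It is negative definite at $\beta=0$ and negative semidefinite at $\beta^*$. It is therefore negative definite on $[0,\beta^*)$. □

### 2.2. Complex Stationary Points

Now let $q$ be complex, still with $\sum_tq_{ty}=1$ for each $y$. The vectors $z(q)$ with no zero entry form a smooth closed algebraic subvariety $U\subset(\mathbf C^*)^n$ of dimension $d$. Put

$$\widetilde U:=\{\ell\in\mathbf C^n: e^\ell\in U\},\qquad \mathcal S:=\{(\ell,\beta)\in\widetilde U\times\mathbf C: M_\beta\ell=\beta\omega\},$$

where the exponential acts entrywise. A point of $\mathcal S$ is a complex solution $q$ of the stationarity equations together with a choice of its logarithms. We regard real stationary points as points of $\mathcal S$ by taking real logarithms.

The set $\mathcal S$ is closed and analytic in $\mathbf C^{n+1}$. It is cut out by $d$ equations in a manifold of dimension $d+1$, so all its irreducible components have positive dimension.

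Call a point of $\mathcal S$ *regular* if $J(q,\beta)\ne0$, that is, if $M_\beta$ is injective on the tangent space of $\widetilde U$. Near a regular point, $\mathcal S$ is the graph of a holomorphic function of $\beta$. A path of regular points is thus determined by its starting point and its schedule $\beta(s)$.

If $\beta=0$, then (5) forces $q=q_{1/N}$. The points of $\mathcal S$ over $\beta=0$ are

$$\ell=\log z(q_{1/N})+2\pi ik,\qquad k\in\mathbf Z^n,\quad Ak=0. \tag{6}$$

**Definition 2.2** A real stationary point $q^*$ at $\beta^*>0$ is *reached by complex annealing* if, for every $\varepsilon>0$, there is a continuous path $(\ell(s),\beta(s))\in\mathcal S$, $0\le s\le1$, such that

1. $\beta(0)=0$, and hence $q(0)=q_{1/N}$;
2. $\beta(1)=\beta^*$ and $\ell(1)=\log z(q^*)$, with real logarithms;
3. $|\beta(s)-s\beta^*|<\varepsilon$ for all $s$;
4. the path is regular for $s<1$.

We use the following standard facts about analytic sets in open subsets of $\mathbf C^m$ [16].

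- The irreducible components form a locally finite family.
- The smooth points of an irreducible set form a dense connected subset, and it stays dense and connected when a proper analytic subset is removed.
- A nonconstant holomorphic function on an irreducible set is an open map.
- A plurisubharmonic function with a local maximum on an analytic set is constant on that set near the maximum.
- A compact analytic set is finite.

## 3. An Optimum That No Real Branch Reaches

We first check that complex values are needed. Let $X\in\{\pm1\}$ and $p(x|y)=(1+x\eta_y)/2$. Let $\eta_y$ take each of the values $\pm1/100$ with probability $0.495$, and each of the values $\pm1/2$ with probability $0.005$. Take $N=2$ and $g=0$.

**Proposition 3.1** *For this source and $\beta^*\ge2000$, no path of real stationary points, with $\beta$ varying arbitrarily in $\mathbf R$, joins $q_{1/2}$ to a global maximizer at $\beta^*$.*

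**Proof.** Put $\mu_t=E[\eta|T=t]$ and $\alpha_t=\operatorname{artanh}\mu_t$. Equation (5) says that

$$q_{1y}=\tfrac12\big(1+\tanh a(\eta_y-\theta)\big),\tag{7}$$

where $a=\beta(\alpha_1-\alpha_2)/2$ and $\theta$ is the mean of $\tanh$ over the interval between $\alpha_2$ and $\alpha_1$. These two numbers depend continuously on $(q,\beta)$, and both vanish at $q_{1/2}$.

For arbitrary $(a,\theta)\in\mathbf R^2$, let $\Theta(a,\theta)$ be that mean, computed from the quantizer (7). Stationary points satisfy $\theta=\Theta(a,\theta)$. By symmetry $\Theta(a,0)=0$. At $\theta=0$ we have $\mu_1=-\mu_2=\mu:=E[\eta\tanh a\eta]$, and $|\mu|\le E|\eta|\le0.015$. Differentiation gives

$$\partial_\theta\Theta(a,0)=\frac{\mu}{(1-\mu^2)\operatorname{artanh}\mu}\;a\mu\,E[\operatorname{sech}^2a\eta]\le\frac{0.015\,|a|\operatorname{sech}^2(a/100)}{1-\mu^2}<1,$$

because $|x|\operatorname{sech}^2x\le1/2$. The line $\theta=0$ is therefore open and closed in the solution set of $\theta=\Theta(a,\theta)$. Every real path from $q_{1/2}$ stays on this line, and there $I(X;T)\le\mu^2\le2.25\cdot10^{-4}$.

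By Pinsker's inequality, the partition that isolates $\eta=1/2$ has $I(X;T)\ge0.005/8=6.25\cdot10^{-4}$. Since $0\le H(T|Y)\le\log2$, this partition has the larger value of $F_H$ when $\beta^*\ge2000$. □

## 4. Branches off the Uniform Solution at $\beta=0$

The next lemma identifies the points of $\mathcal S$ that can be continued directly to $\beta=0$.

**Lemma 4.1** *There is $c_0>0$ with the following property. If $(\ell^0,\beta^0)\in\mathcal S$ and $|\beta^0|(1+\|\ell^0\|)<c_0$, then $(\ell^0,\beta^0)$ is joined to a point of the form (6) by a path of regular points lying over the segment from $\beta^0$ to $0$.*

**Proof.** For $u\in\mathbf C^d$, put $u_{Ny}=0$ and

$$q_{ty}(u)=\frac{e^{u_{ty}}}{\sum_{t'}e^{u_{t'y}}}.$$

Fix $r>0$ so small that, on a neighborhood of the ball $\|u\|\le r$, the vector $L(u):=\log z(q(u))$ is holomorphic with principal logarithms and $AL(u)=u$. Let $h(u):=BL(u)+\omega$.

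By (5), $u^0:=A\ell^0=\beta^0(B\ell^0+\omega)$ has norm $O(c_0)$. So it lies in the ball when $c_0$ is small. The quantizer of $\ell^0$ is $q(u^0)$, and hence $\ell^0=L(u^0)+2\pi ik$ with $k\in\mathbf Z^n$ and $Ak=0$. Moreover $|\beta^0|\,\|k\|=O(c_0)$.

For $\ell=L(u)+2\pi ik$, equation (5) reads

$$u=\beta\big(h(u)+2\pi iBk\big). \tag{8}$$

If $c_0$ is small and $|\beta|\le|\beta^0|$, the right side maps the ball into itself with Lipschitz constant at most $1/2$. Its unique fixed point depends continuously on $\beta$. It equals $u^0$ at $\beta^0$ and $0$ at $\beta=0$. The matrix $\mathrm{Id}-\beta\,dh$ is invertible, so these solutions are regular. □

**Remark 4.2** By (8), the branch labelled $k$ leaves $q_{1/N}$ with $du/d\beta=\omega+2\pi iBk$. For problem (1), the label $k=0$ gives the constant branch $q\equiv q_{1/N}$. The labels with $Bk\neq0$ give branches that real bifurcation theory does not see. They exist because the logarithm is multivalued. For annealing with Euclidean distortion and a fixed uniform prior [4], the equations are single valued, and the constant branch is the only one through $(q_{1/N},0)$. The analogue of Theorem 6.2 fails for that problem whenever its optimum is not uniform.

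## 5. Continuation Along the Real Axis

We now show that a component of $\mathcal S$ can be followed past any real $\beta_0$ at which the Jacobian satisfies a weak nonvanishing condition.

### 5.1. An Auxiliary Polynomial

If $\|\operatorname{Re}\ell\|$ were bounded in terms of $\|M_{\beta_0}\operatorname{Re}\ell\|$, equation (5) would control the size of the solutions. We do not assume such a bound. The next lemma supplies one with a plurisubharmonic correction.

**Lemma 5.1** *Let $W\subset(\mathbf C^*)^n$ be an irreducible closed algebraic subvariety, let $\widetilde W=\{\ell:e^\ell\in W\}$, and let $M$ be a real matrix with $n$ columns. Suppose that $M$ is injective on the tangent space of $\widetilde W$ at some smooth point. Then there are a Laurent polynomial $f$, not identically zero on $W$, and constants $\tau,C>0$ such that*

$$\tfrac1\tau\log|f(e^\ell)|+\|\operatorname{Re}\ell\|_1\le C+C\|M\operatorname{Re}\ell\|_1\qquad\text{for all }\ell\in\widetilde W. \tag{9}$$

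**Proof.** Let $m=\dim W$. If $m=0$, take $f=1$. Otherwise we delete rows of $M$, which only strengthens (9), until $m$ rows remain and $M\ell$ is a local coordinate system on $\widetilde W$ near the given point $\ell^0$.

For $R\ge\tau\ge1$, let $V(R,\tau)$ be the space of functions on $W$ spanned by the monomials $z^v$ whose exponents satisfy

$$v\in\mathbf Z^n,\qquad v=M^T\alpha+\gamma,\qquad \alpha\in\mathbf R^m,\quad\|\alpha\|\le R,\quad\|\gamma\|\le\tau.$$

Write $r=\operatorname{Re}\ell$. Each $\phi\in V(R,\tau)$ satisfies

$$|\phi(e^\ell)|\le C_\phi\exp\big(R\|Mr\|_1+\tau\|r\|_1\big). \tag{10}$$

We claim that there are constants $c_1,C_1>0$, independent of $R\ge1$, such that

$$c_1R^m\le\dim V(R,1)\le\dim V(R,R)\le C_1R^m. \tag{11}$$

*The upper bound.* After multiplication by one monomial, $V(R,R)$ consists of restrictions of polynomials of degree $O(R)$. The Hilbert function of an affine variety of dimension $m$ grows like the $m$th power of the degree.

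*The lower bound.* Fix a large integer $P$. For each $\alpha\in P\mathbf Z^m$ with $\|\alpha\|\le R$, choose an integer vector $v(\alpha)=M^T\alpha+\gamma(\alpha)$ with $\|\gamma(\alpha)\|\le1/2$. For small $\theta\in\mathbf R^m$, let $\ell(\theta)\in\widetilde W$ be the point near $\ell^0$ with $M\ell(\theta)=M\ell^0+i\theta$. On this slice, $z^{v(\alpha)}$ is a nonzero constant times

$$\phi_\alpha(\theta)=e^{i\alpha\cdot\theta}\,e^{\gamma(\alpha)\cdot\ell(\theta)}.$$

Choose a smooth function $\chi\ge0$, not identically zero and with small support. Consider the Gram matrix $\int\chi\,\phi_\alpha\overline{\phi_{\alpha'}}\,d\theta$.

The factors $e^{\gamma(\alpha)\cdot\ell(\theta)}$ are bounded away from zero and have bounded derivatives, uniformly in $\alpha$. So the diagonal entries are at least some $c>0$. By integration by parts, the other entries are at most $C'\|\alpha-\alpha'\|^{-m-1}$ in absolute value. Neither $c$ nor $C'$ depends on $P$ or $R$.

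The off-diagonal row sums are thus $O(P^{-m-1})$. For large $P$ the matrix is strictly diagonally dominant, and the $\phi_\alpha$ are linearly independent. There are at least $(R/P)^m$ of them, which proves (11).

*The choice of $f$.* Take $R=3^h$ for a positive integer $h$, and put $d_j=\dim V(R,3^j)$ for $0\le j\le h$. By (11), $d_h/d_0\le C_1/c_1$. If $h$ is large, some $j<h$ therefore satisfies

$$d_{j+1}<(1+2^{-n})\,d_j.$$

Put $\tau=3^j$. For each $\sigma\in\{\pm1\}^n$, the space $z^{2\tau\sigma}V(R,\tau)$ is a subspace of $V(R,3\tau)$ of dimension $d_j$. Its codimension is less than $2^{-n}d_j$. Hence these $2^n$ subspaces have a common nonzero element $f$.

By (10), for every $\sigma$,

$$|f(e^\ell)|\le C_f\exp\big(2\tau\,\sigma\cdot r+R\|Mr\|_1+\tau\|r\|_1\big).$$

At each point choose $\sigma$ with $\sigma\cdot r=-\|r\|_1$. This gives (9). □

### 5.2. A Maximum Principle

Let $\mathcal C$ be an irreducible component of $\mathcal S$. For an open disc $D\subset\mathbf C$, let $\mathcal C_D$ be the part of $\mathcal C$ with $\beta\in D$. Call $D$ *good* if every irreducible component $\Omega$ of $\mathcal C_D$ satisfies

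$$\inf_{(\ell,\beta)\in\Omega}|\beta-\beta'|\,(1+\|\ell\|)=0\qquad\text{for every }\beta'\in D. \tag{12}$$

In particular, $\beta(\Omega)$ is then dense in $D$. For $\beta'=0$, condition (12) supplies the hypothesis of Lemma 4.1.

**Theorem 5.2** *Let $\beta_0$ be real, and suppose that $J(q,\beta_0)\ne0$ for the quantizer $q$ of some point of $\mathcal C$. Then there is $\rho>0$ such that every open disc contained in $\{|\beta-\beta_0|<\rho\}$ is good.*

The point of $\mathcal C$ in the hypothesis need not lie over $\beta_0$.

**Proof.** *Step 1: the basic inequality.* Let $W\subset U$ be the Zariski closure of $\{e^\ell:(\ell,\beta)\in\mathcal C\}$. It is irreducible, because a product of holomorphic functions vanishes on $\mathcal C$ only if one factor does.

The function $J(\cdot,\beta_0)$ is not identically zero on $W$, so it is nonzero at a smooth point of $W$. There $M_{\beta_0}$ is injective on the tangent space of $\widetilde U$, and hence on that of $\widetilde W$. Apply Lemma 5.1 with $M=M_{\beta_0}$, and put

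$$\psi(\ell):=\tfrac1\tau\log|f(e^\ell)|.$$

This function is plurisubharmonic. By the definition of $W$, it is finite on a dense open subset of $\mathcal C$.

On $\mathcal C$ we have $M_{\beta_0}\ell=\beta\omega+(\beta-\beta_0)B\ell$. Since $M_{\beta_0}$ is real, taking real parts and using (9) gives a constant $C_2$ such that

$$\vartheta:=\psi+\|\operatorname{Re}\ell\|_1\le C_2+C_2\rho\|\ell\|\qquad\text{on }\mathcal C,\ \text{ whenever }|\beta-\beta_0|<\rho\le1. \tag{13}$$

Put $\Gamma=e^{4n+2}$ and fix $\rho\le1$ with $C_2\rho\Gamma\le1/4$.

*Step 2: barriers.* The function $\kappa(\zeta)=\log|\sinh\zeta/\zeta|$ is subharmonic on $\mathbf C$. It satisfies

$$\kappa(\zeta)-|\operatorname{Re}\zeta|\le-\log^+|\zeta|\ \text{ for all }\zeta,\qquad \kappa(\zeta)-|\operatorname{Re}\zeta|\ge-2\ \text{ for }|\zeta|\le1.$$

The first bound holds because $|\sinh\zeta|$ and $|\sinh\zeta/\zeta|$ are both at most $e^{|\operatorname{Re}\zeta|}$. The second holds because $|\sinh\zeta/\zeta|\ge2-\sinh1>e^{-1}$ on the unit disc.

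Let $R_j=\Gamma^j$, and consider only those $j$ for which $C_2/R_j\le1/4$. Define the plurisubharmonic functions

$$\Phi_j:=2^j\Big(\frac{\psi}{R_j}+\sum_{i=1}^n\kappa(\ell_i/R_j)-1\Big)=2^j\Big(\frac{\vartheta}{R_j}+E_j-1\Big),$$

where

$$E_j:=\sum_{i=1}^n\Big(\kappa(\ell_i/R_j)-\frac{|\operatorname{Re}\ell_i|}{R_j}\Big).$$

The bounds on $\kappa$ give $E_j\le-\log^+(\|\ell\|/R_j)$ everywhere, and $E_j\ge-2n$ when $\|\ell\|\le R_j$.

Consider points of $\mathcal C$ with $|\beta-\beta_0|<\rho$. If $\|\ell\|\le R_{j+1}$, then (13) gives $\vartheta/R_j\le1/2$. Hence

$$\Phi_j\le-2^{j-1}\qquad\text{when }\|\ell\|\le R_{j+1}. \tag{14}$$

If $\|\ell\|=R_{j+1}$ and $\psi$ is finite, then

$$2^{-j}(\Phi_j-\Phi_{j+1})=\frac{\vartheta}{R_j}\Big(1-\frac2\Gamma\Big)+E_j-2E_{j+1}+1\le\frac12-(4n+2)+4n+1<0.$$

If $\psi=-\infty$, both functions equal $-\infty$. Therefore

$$\Phi_j\le\Phi_{j+1}\qquad\text{when }\|\ell\|=R_{j+1}. \tag{15}$$

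*Step 3: the contradiction.* Let $D\subset\{|\beta-\beta_0|<\rho\}$ be an open disc, and suppose that (12) fails for some $\Omega$ and $\beta'$. Then $|\beta-\beta'|\ge c/(1+\|\ell\|)$ on $\Omega$ for some $c>0$.

Let $G(\beta)$ be the Green function of $D$ with pole $\beta'$. It is positive and harmonic away from $\beta'$, tends to zero at $\partial D$, and is at most $\log(\operatorname{diam}D/|\beta-\beta'|)$. Thus

$$0<G\le C_3+\log(1+\|\ell\|)\qquad\text{on }\Omega. \tag{16}$$

Fix $\delta>0$, and let $m_j$ be the supremum of $G+\delta\Phi_j$ over $\Omega\cap\{\|\ell\|\le R_{j+1}\}$. We claim that

$$m_j\le\max(0,m_{j+1}). \tag{17}$$

Suppose that $m_j>0$. By (14), $G+\delta\Phi_j$ is negative when $\beta$ is close to $\partial D$. The function is upper semicontinuous and $\Omega$ is closed in $\mathbf C^n\times D$, so the supremum is attained on a nonempty compact set.

If that set avoided $\{\|\ell\|=R_{j+1}\}$, the maximum principle would make it open in $\Omega$. It would then be a compact analytic set of positive dimension, which is impossible. So the supremum is attained at a point with $\|\ell\|=R_{j+1}$, and (15) gives (17).

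By (14) and (16),

$$m_j\le C_3+\log(1+\Gamma^{j+1})-\delta2^{j-1},$$

which is negative for large $j$. Downward induction with (17) shows that $m_j\le0$ for every $j$ under consideration.

Choose a point of $\Omega$ at which $\psi$ is finite, and then $j$ with $\|\ell\|\le R_j$ at that point. There $\Phi_j$ is finite and $G+\delta\Phi_j\le0$ for every $\delta>0$. Letting $\delta\to0$ gives $G\le0$, contrary to (16). □

## 6. Reaching the Global Optimum

By Lemma 2.1(b), a single local maximum supplies the hypothesis of Theorem 5.2 on the whole interval $[0,\beta^*)$.

**Proposition 6.1** *Let $q^*$ be a local maximum at $\beta^*>0$. Suppose that it lies on an irreducible component $\mathcal C$ of $\mathcal S$ on which $\beta$ is not constant. Then $\mathcal C$ is a curve, its nonregular points are isolated, and $q^*$ is reached by complex annealing.*

**Proof.** Fix $\varepsilon>0$, and let $D_0$ be a disc centered at $\beta^*$ of diameter less than $\varepsilon$. Let $\Omega_0$ be an irreducible component of $\mathcal C_{D_0}$ that contains $(\log z(q^*),\beta^*)$. The function $\beta$ is nonconstant on $\Omega_0$, and hence open. So it takes some real value $b_0\in(0,\beta^*)$ there.

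By Lemma 2.1(b), Theorem 5.2 applies at every point of $[0,b_0]$. By compactness there are numbers $b_0>b_1>\dots>b_r=0$ and good discs $D_1,\dots,D_r$ of diameter less than $\varepsilon$ such that $[b_i,b_{i-1}]\subset D_i$.

We choose irreducible components $\Omega_i$ of $\mathcal C_{D_i}$ in succession. The set $\beta(\Omega_{i-1})$ meets $D_i$. For $i=1$ it contains $b_0$. For $i>1$ it is dense in $D_{i-1}$, which overlaps $D_i$. Hence $\Omega_{i-1}$ contains a smooth point of $\mathcal C$ lying over $D_i$. Let $\Omega_i$ be the component through this point. Then $\Omega_{i-1}$ and $\Omega_i$ share a nonempty open subset of $\mathcal C$.

Apply (12) to $\Omega_r$ with $\beta'=0$. It gives a point of $\Omega_r$ with $|\beta|(1+\|\ell\|)<c_0$. By Lemma 4.1 this point is regular, and it is joined to a point over $\beta=0$ by a regular path lying over $D_r$.

Since $\mathcal C$ contains a regular point, it is a curve on which $J$ is not identically zero. Its nonregular points are therefore isolated, and the regular points of each $\Omega_i$ form a dense, path connected set.

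Choose a regular point in each of the shared open sets, and join consecutive ones by regular paths inside the $\Omega_i$. In the curve $\Omega_0$, continue to $(\log z(q^*),\beta^*)$ by a path that is regular except possibly at its end. Together with the path from Lemma 4.1, this joins a point over $\beta=0$ to the target.

Parameterize the part over $D_i$ by those $s$ with $s\beta^*\in[b_i,b_{i-1}]$, and the part over $D_0$ by those with $s\beta^*\in[b_0,\beta^*]$. Then $\beta(s)$ and $s\beta^*$ always lie in a common disc of diameter less than $\varepsilon$. □

Below, a *discrete* set of values of $\beta$ is one with finitely many points in each bounded interval.

**Theorem 6.2** *Let $p(x,y)$ be any strictly positive distribution on finite sets, let $N\ge2$, and let $F$ be given by (3). In particular, $F$ may be the Information Distortion function (1).*

1. *For every $\beta^*>0$, some global maximizer of $F(\cdot,\beta^*)$ is reached by complex annealing.*
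2. *Every nondegenerate local maximizer at a positive $\beta^*$ is reached by complex annealing.*
3. *For all $\beta^*>0$ outside a discrete set, every local maximizer is reached by complex annealing.*

**Proof.** Near a nondegenerate maximizer, $\mathcal S$ is a graph over $\beta$. So Proposition 6.1 gives the second statement.

By Lemma 2.1(a), the real stationary points with $0\le\beta\le b$ form a compact subset $\mathcal K_b$ of $\mathcal S$. Only finitely many irreducible components meet $\mathcal K_b$. Let $\mathcal E$ be the set of $\beta>0$ at which some real stationary point lies on a component with constant $\beta$. Then $\mathcal E$ is discrete, and Proposition 6.1 gives the third statement for $\beta^*\notin\mathcal E$.

For the first statement, take distinct numbers $\beta_j\uparrow\beta^*$ and global maximizers $q_j$ at $\beta_j$. Pass to a subsequence that converges in $\mathcal K_{\beta^*}$ and lies on one component $\mathcal C$. The function $\beta$ is not constant on $\mathcal C$. Since $\mathcal C$ is closed, it contains the limit, which is a global maximizer at $\beta^*$ by continuity of $F$. Proposition 6.1 applies to this limit. □

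The complex argument also yields a statement about the real problem alone.

**Corollary 6.3** *For every strictly positive source and every $N\ge2$, there is a discrete set of $\beta>0$ outside which the local maximizers of (1) are all nondegenerate and are finite in number.*

**Proof.** Let $\beta\in(0,b]\setminus\mathcal E$. By Proposition 6.1, each local maximizer at $\beta$ lies on one of finitely many curves meeting $\mathcal K_b$. On each of them $\beta$ is nonconstant and the nonregular points are isolated. So each curve has finitely many nonregular points in $\mathcal K_b$, and finitely many points in $\mathcal K_b$ over any given $\beta$. □

The question in [1] concerns the deterministic optimum, which is approached as $\beta\to\infty$.

**Corollary 6.4** *For a strictly positive source and all sufficiently large $\beta^*$, complex annealing of (1) reaches a quantizer that greedy rounding turns into an $N$-class partition maximizing $I(X;T)$.*

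**Proof.** Let $I_{\max}$ be the largest value of $I(X;T)$ over partitions, and let $q^*$ be the global maximizer from Theorem 6.2. Since $0\le H(T|Y)\le\log N$, it satisfies $I(X;T)\ge I_{\max}-(\log N)/\beta^*$.

Assign the points $y$ one at a time to the class that maximizes $I(X;T)$, with the other rows of $q$ held fixed. By convexity of $I(X;T)$ in $q$, no step lowers it. There are finitely many partitions, so the resulting one is optimal once $\beta^*$ is large. □

For the Information Bottleneck, the cost (2) is constant on a manifold through $q_{1/N}$, and its Hessian is singular there for every $\beta$ [1]. We remove this degeneracy by fixing the class masses in the term $H(T)$.

**Corollary 6.5** *For every strictly positive source, every $N\geq2$ and every $\beta^*>0$, there is $g\in\mathbf R^N$ such that complex annealing of (3) reaches a global maximizer of the Information Bottleneck function (2) at $\beta^*$.*

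**Proof.** Let $q^\circ$ maximize $F_I$ at $\beta^*$. Splitting a class into two equal halves does not change $F_I$, so we may assume that all class masses $w_t$ of $q^\circ$ are positive. Put $g_t=(\log w_t)/\beta^*$. Then

$$F_I(q)-F(q,\beta^*)=\sum_tp(t)\log\frac{p(t)}{w_t}\ge0,$$

with equality at $q^\circ$. Hence every global maximizer of $F(\cdot,\beta^*)$ also maximizes $F_I$. Now apply Theorem 6.2. □

## 7. Conclusions

For strictly positive sources, the global optimum of the Information Distortion problem always lies on an analytic curve of stationary points through the uniform solution. The real points of these curves can be disconnected from the start, as Section 3 shows. The connection can nevertheless be made with $\beta$ arbitrarily close to the real axis.

Two features of the cost function are responsible. The equations are linear in the logarithms of linear forms, which provides both the barrier of Section 5 and the extra branches at $\beta=0$. The entropy is strictly concave, so the Hessian at a local maximizer is nonsingular for all smaller nonnegative $\beta$. This gives the barrier along the whole annealing interval.

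The result has three limitations. The intermediate quantizers are complex and need not be close to probability vectors. The label $k$ in (6), the schedule and, for the Information Bottleneck, the bias $g$ depend on the target, and we give no bound on $k$ or on the length of the path. Finally, we do not know whether one can always start with real logarithms, leave the uniform branch at the normalized cut bifurcation of [1], and continue from there to the optimum in the complex domain.

## References and Notes

1. Gedeon, T.; Parker, A.E.; Dimitrov, A.G. The mathematical structure of Information Bottleneck methods. *Entropy* **2012**, *14*, 456–479.
2. Dimitrov, A.G.; Miller, J.P. Neural coding and decoding: Communication channels and quantization. *Netw. Comput. Neural Syst.* **2001**, *12*, 441–472.
3. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. In Proceedings of the 37th Allerton Conference on Communication, Control, and Computing, 1999.
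4. Rose, K. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE* **1998**, *86*, 2210–2239.
5. Mumey, B.; Gedeon, T. Optimal mutual information quantization is NP-complete. In Proceedings of the Neural Information Coding Workshop, Snowbird, UT, USA, 2003.
6. Bruno, R.; Vaccaro, U. The Information Bottleneck and the Privacy Funnel are NP-hard. arXiv:2610.22272, 2026.
7. Parker, A.E.; Gedeon, T. Bifurcation structure of a class of $S_N$-invariant constrained optimization problems. *J. Dynam. Differ. Equat.* **2004**, *16*, 629–678.
8. Elidan, G.; Friedman, N. The Information Bottleneck EM algorithm. In Proceedings of UAI, 2003; arXiv:1212.2460.
9. Agmon, S. The Information Bottleneck's ordinary differential equation: First-order root-tracking for the IB. arXiv:2306.09790, 2023.
10. Sommese, A.J.; Wampler, C.W. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*; World Scientific: Singapore, 2005.
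11. Bender, C.M.; Wu, T.T. Anharmonic oscillator. *Phys. Rev.* **1969**, *184*, 1231–1260.
12. Eremenko, A.; Gabrielov, A. Analytic continuation of eigenvalues of a quartic oscillator. *Commun. Math. Phys.* **2009**, *287*, 431–457.
13. Burton, H.G.A.; Thom, A.J.W.; Loos, P.-F. Complex adiabatic connection: A hidden non-Hermitian path from ground to excited states. *J. Chem. Phys.* **2019**, *150*, 041103.
14. Julia, G. Sur le domaine d'existence d'une fonction implicite définie par une relation entière $G(x,y)=0$. *Bull. Soc. Math. France* **1926**, *54*, 26–37.
15. Lazarsfeld, R. *Positivity in Algebraic Geometry I*; Springer: Berlin, Germany, 2004; Section 2.2.
16. Chirka, E.M. *Complex Analytic Sets*; Kluwer: Dordrecht, The Netherlands, 1989.
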